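# Rank Underestimation in Large Depth Networks: its Sharp Cost and a Failure to Learn Linear Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very deep network with minimal weight norm fits a finite dataset with a function of approximately rank 1, whatever the rank of the target. We ask whether it can still learn the target, as a space-filling curve would. The known lower bound on the cost of such a fit comes from the traveling salesman length of the labels. We show that the relevant quantity is instead the fuel (total change of velocity) needed to fly through them. For rank 2 targets in input dimension at least 9, with unpenalized biases, we determine the minimal squared norm that fits $N$ samples at every depth $L\ge C\log^2N$: it is $L+\frac83\log N+O(1)$. At these depths every minimal norm interpolator has test error bounded away from zero as $N\to\infty$, even for a linear target and noiseless labels. At depths below $c\log N$ the same learning rule is consistent. For rank $k\ge3$ we more than double the known coefficient of $\log N$, and show that at large depth a test error $\varepsilon$ requires $\Omega(\varepsilon^{-3k/2})$ samples.

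## 1 Introduction

Jacot (2023a) showed that depth turns $L_2$-regularization into a penalty on the rank. A function has Bottleneck rank (BN-rank) at most $r$ if it factors as $h\circ g$ through $\mathbb R^r$, with $g$ and $h$ piecewise linear. Such a function can be represented at depth $L$ with squared norm $rL+O(1)$. Since $N$ labels can always be strung on a curve, minimal norm interpolators have squared norm at most $L+C_N$, and they are approximately rank 1 when $L$ is large. This happens whatever the rank $k$ of the function that generated the labels.

The growth of $C_N$ is what delays this collapse. A rank 1 interpolator maps some segment onto a path through all the labels, which is at least as long as the solution of the Traveling Salesman Problem (TSP). For such interpolators this gives
$$C_N\ge 2\left(1-\tfrac1k\right)\log N-O(1).$$

This picture raises two questions. Is the salesman's path the one that the network pays for? And is underestimating the rank harmful at all?

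Rank 1 is not in itself an obstacle to learning. The map $g$ can send each cell of a fine grid to its own real number, outside thin transition zones, and $h$ can decode that number. Such functions approximate any target in $L^2$, and one might expect a growing sample to force the network towards them. We show that for rank 2 targets it does not.

### 1.1 Contributions

We show that the norm of a network controls the *fuel* of the image of any segment. A path through $N$ random $k$-dimensional labels needs fuel of order $N^\gamma$, where $\gamma=2-\frac2{2k-1}$. This replaces the TSP exponent $1-\frac1k$ by one more than twice as large. The bound holds for BN-rank 1 functions at every depth, and for all interpolators at depth $L\ge C\log^2N$.

We then construct an interpolator that attains this bound when $k=2$ and the input dimension is at least 9. The minimal squared norm is then $L+\frac83\log N+O(1)$, where the TSP bound gives the coefficient 1.

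Finally, we prove a trade-off between norm and accuracy: a deep interpolator whose squared norm exceeds our lower bound by $2\log A$ has test error at least $c/A$. Minimal norm interpolators of a rank 2 target are therefore inconsistent. For $k\ge3$ our upper and lower bounds on the cost do not match, and we obtain a polynomial lower bound on the error instead.

### 1.2 Related Works

The TSP bound is Theorem 2 of Jacot (2023a), and its logarithmic form is in Jacot (2023b). Both assume BN-rank exactly 1. Almost rank 1 weight matrices in deep networks of small norm appear in Golowich et al. (2018) and Timor et al. (2023). Ongie and Parhi (2026) study the function spaces induced by weight decay, and El Harzli et al. (2026) relate low-rank layers to the stability of minimal norm interpolation. To our knowledge, neither the true growth of $C_N$ nor the consistency of very deep minimizers had been determined.

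Interpolation is known to be inconsistent in several settings with label noise (Rakhlin and Zhai, 2019; Joshi et al., 2024). Our labels are noiseless, and at any fixed depth that can represent the target the minimizer is consistent. Parkinson et al. (2024) show that passing from depth 2 to depth 3 preserves polynomial learnability. We find that passing to depth $\log^2N$ can destroy learnability altogether.

Several of our tools have precedents. The variation of the derivative describes the cost of shallow univariate networks (Savarese et al., 2019), and Proposition 1 is a form of the depth saturation result of Nakhleh and Nowak (2026). The exponent $\gamma/2$ appears for tours with bounded acceleration (Savla et al., 2009). Lemma 1 follows the entropy and volume method of Arias-Castro et al. (2005). Appendix B uses a known Sobolev embedding (Bach, 2017; Mao et al., 2024), and Lemma 3 adapts the cone arguments of hyperbolic dynamics.

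## 2 Preliminaries

### 2.1 Fully Connected Networks

The pre-activations of a depth $L$ network are
$$z_1(x)=W_1x+b_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\sigma(z_\ell(x))+b_{\ell+1},$$
and its output is $f_{\mathbf W}=z_L$. The nonlinearity is $\sigma(s)=\max\{s,as\}$ for a fixed $a\in[0,1)$, and the widths are arbitrary. We write
$$\|\mathbf W\|^2=\sum_\ell\|W_\ell\|_F^2,\qquad \|\mathbf W\|_b^2=\|\mathbf W\|^2+\sum_\ell|b_\ell|^2,\qquad P=\prod_\ell\|W_\ell\|_F .$$
The function $f_{\mathbf W}$ is $P$-Lipschitz, and
$$\|\mathbf W\|^2\ge LP^{2/L}\ge L+2\log P.\tag{1}$$
By homogeneity, the layers can be rescaled to make the first inequality an equality without changing $f_{\mathbf W}$ or $P$.

### 2.2 Interpolation Cost

Let $\Omega\subset\mathbb R^d$ be bounded and open. The inputs $x_1,\dots,x_N$ are i.i.d., with a density bounded above and below on $\Omega$. The labels are $y_i=f^*(x_i)$, for a finite piecewise linear function (FPLF) $f^*$ with values in $\mathbb R^m$. We assume that its Jacobian rank, the largest rank of $Jf^*$ on $\Omega$, is $k\ge2$. The interpolation cost is
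$$R_L=\inf\{\|\mathbf W\|^2:\ f_{\mathbf W}(x_i)=y_i\text{ for all }i\}.$$
We call an interpolator *minimal* if $\|\mathbf W\|^2\le R_L+1$.

**Remark 1.** Like Savarese et al. (2019), we leave the biases unpenalized, whereas Jacot (2023a) uses $\|\mathbf W\|_b^2$. Our lower bounds on the norm hold for both conventions. Theorem 1 and Section 5.2 give further results for $\|\mathbf W\|_b^2$.

Two exponents will recur:
$$\gamma=2-\frac2{2k-1},\qquad \delta=\frac{8(k-2)}{3(2k-1)(2k-3)}.$$
They satisfy $\gamma+\delta=2-\frac2{3(2k-3)}$ and $\delta<\min\{\frac15,\frac2{3k}\}$. For $k=2$ we have $\gamma=\frac43$ and $\delta=0$.

We fix a failure probability $\epsilon>0$. All statements about the sample hold for large $N$ with probability at least $1-\epsilon$. The positive constants $c,C$ may change from line to line. They depend only on $f^*$, the input distribution, $a$ and $\epsilon$, and never on $N$, the depth or the widths.

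## 3 The Cost of Underestimating the Rank

In this section, we introduce the fuel of a path and use it to estimate the interpolation cost.

### 3.1 Fuel of a Path

**Definition 1.** Let $h$ be a continuous piecewise linear path on $[0,T]$ with successive velocities $v_1,\dots,v_n$, and put $v_0=v_{n+1}=0$. Its *fuel* is $V(h)=\sum_{j=0}^n|v_{j+1}-v_j|$.

The fuel is a seminorm, and it is subadditive under concatenation. Deleting entries from the list of velocities does not increase it. Running the same path in unit time multiplies it by $T$.

**Proposition 1.** *Every scalar path $u$ satisfies $V(u_+)\le V(u)$ and $V(\sigma(u))\le V(u)$. Consequently, the path $h(t)=f_{\mathbf W}((1-t)x+tx')$, $t\in[0,1]$, has fuel at most $2P|x-x'|$.*

*Proof.* Consider a maximal interval on which $u<0$. If $u$ vanishes at both its ends, the velocity changes sign inside it, so a zero can be inserted in the list there at no cost. Otherwise the interval touches $0$ or $T$ and is adjacent to $v_0$ or $v_{n+1}$. Deleting the other velocities of these intervals gives the list for $u_+$, up to repeated zeros. The claim for $\sigma(u)=au+(1-a)u_+$ follows by convexity.

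Let $s_\ell$ be the vector of fuels of the coordinates of $z_\ell$ along the segment. Then $|s_1|\le2\|W_1\|_F|x-x'|$. The triangle and Cauchy–Schwarz inequalities give $|s_{\ell+1}|\le\|W_{\ell+1}\|_F|s_\ell|$ and $V(h)\le\|W_L\|_F|s_{L-1}|$. ∎

The same proof applies to a segment in the pre-activation space of any layer, with $P$ replaced by the product of the remaining norms.

**Proposition 2.** *The least fuel of a path on $[0,1]$ through $y_1,\dots,y_N$ lies between $cN^\gamma$ and $CN^\gamma$. Every such path with fuel at most $CN^\gamma$ has length at least $cN^{1-1/(2k-1)}$.*

The proof is in Appendix A. The TSP length is of order $N^{1-1/k}$ (Beardwood et al., 1959), so cheap paths are polynomially longer than the salesman's. They save fuel by making long, nearly straight sweeps.

### 3.2 Rank 1 Interpolators

**Theorem 1.** *At any depth $L\ge2$, an interpolator whose function has BN-rank 1 on $\Omega$ satisfies*
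$$\|\mathbf W\|_b^2\ge\|\mathbf W\|^2\ge L(cN^\gamma)^{2/L}.$$
*If $d\ge9$ and $L\ge C$, there is such an interpolator of width $O(N)$ with $\|\mathbf W\|^2\le L(CN^{\gamma+\delta})^{2/L}$, and one with $\|\mathbf W\|_b^2\le CLN^{2(\gamma+\delta)/L}$.*

*Proof.* Write $f_{\mathbf W}=h\circ g$ with $g$ scalar, and keep the sample points in a ball on which $f^*$ is affine of rank $k$. As in Jacot (2023a), the segment between the points with the smallest and largest value of $g$ is mapped to a path through all their labels. Propositions 1 and 2, applied in this ball, give $P\ge cN^\gamma$, and (1) concludes. The construction is in Appendix B. ∎

For $k=2$ this determines the cost in the setting of Jacot's Theorem 2 up to a constant factor. It is of order $LN^{8/(3L)}$, while the TSP bound gives $LN^{1/L}$.

### 3.3 Arbitrary Interpolators

Minimizers need not have rank exactly 1. At large depth we can drop this assumption.

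**Theorem 2.** *If $L\ge C\log^2N$, then $R_L\ge L+2\gamma\log N-C$. If moreover $d\ge9$, then $R_L\le L+2(\gamma+\delta)\log N+C$. In particular, for $k=2$ and $d\ge9$,*
$$R_L=L+\tfrac83\log N+O(1).$$

*Proof.* The upper bound follows from Theorem 1, since $Le^{s/L}\le L+s+s^2/L$ for $0\le s\le L$. For the lower bound, Appendix C finds $O(\log N)$ consecutive layers that almost preserve the distances between most pairs of sample points. Across these layers, the image of one segment comes exponentially close to a constant fraction of the sample. Its fuel then forces $P\ge cN^\gamma$. ∎

## 4 Test Error of Very Deep Networks

We now turn to fresh inputs $x$, drawn from the same distribution as the sample.

### 4.1 A Trade-off between Norm and Error

**Theorem 3.** *Let $1\le A\le N^{1/5}$ and $L\ge CA^2\log^2N$. Every depth $L$ network with*
$$P\le AN^\gamma\qquad\text{and}\qquad \frac1N\sum_i|f_{\mathbf W}(x_i)-y_i|^2\le N^{-4/(2k-1)}$$
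*satisfies $\Pr_x\big(|f_{\mathbf W}(x)-f^*(x)|>c\big)\ge c/A$.*

The proof is in Appendix C. We show that, with constant probability, the segment between two fresh inputs is mapped to a path that passes near a constant fraction of the training labels. The target maps this segment to a straight line, which passes near few of them. The network must visit the others while its error is large, and with limited fuel this takes a fraction $c/A$ of the time.

### 4.2 Inconsistency of Minimal Interpolators

**Theorem 4.** *Let $d\ge9$ and $L\ge CN^{2\delta}\log^2N$. Every minimal interpolator satisfies*
$$\mathbb E_x|f_{\mathbf W}(x)-f^*(x)|^2\ge cN^{-\delta}.$$
*In particular, if $k=2$, the test error is at least a constant $c>0$ at all depths $L\ge C\log^2N$, however large $N$ is.*

*Proof.* Theorem 2 and (1) give $P\le CN^{\gamma+\delta}$. Apply Theorem 3 with $A=CN^\delta$. ∎

This covers the projection of $[0,1]^9$ onto its first two coordinates, which affine regression recovers exactly from ten samples. For $k\ge3$, reaching error $\varepsilon$ at these depths takes at least $c\,\varepsilon^{-3k/2}$ samples. The failure is caused by depth alone:

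**Proposition 3.** *If $C\le L\le c\log N$, every minimal interpolator has test error at most $CN^{-1/(2d)}$.*

*Proof.* The target is represented on $\Omega$ by a fixed network (Arora et al., 2018) followed by identity layers, so $R_L\le CL$. Hence $P\le C^{L/2}\le N^{1/(4d)}$.

Cover $\Omega$ by $O(\sqrt N)$ cubes of side $N^{-1/(2d)}$. The cubes without a sample point have expected mass $O(N^{-1/2})$. So the mean squared distance from $x$ to the sample is at most $CN^{-1/d}$. Finally, $f_{\mathbf W}-f^*$ vanishes on the sample and is $CN^{1/(4d)}$-Lipschitz. ∎

### 4.3 Discussion

The construction in Appendix B illustrates, informally, what goes wrong for $k=2$. The decoder scans the labels in $N^{2/3}$ thin strips. The encoder computes one coordinate of the target, which selects the strip. The position within the strip is supplied by a perturbation of size $N^{-2/3}$, memorized separately for each sample point. In dimension 9 this memorization has bounded cost. Computing the second coordinate accurately would require a steep staircase, and the minimizer does not pay for it.

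Our results leave several cases open. For $k\ge3$ we do not know whether minimal interpolators are consistent. We have no matching upper bound for $d\le8$, and we do not cover depths between $\log N$ and $\log^2N$. The results concern global minimizers, which gradient descent may never reach.

## 5 Practical Implications

### 5.1 Weight Decay

Consider the loss $\mathcal L_\lambda=E+\frac\lambda L\|\mathbf W\|^2$, where $E=\frac1N\sum_i|f_{\mathbf W}(x_i)-y_i|^2$.

**Corollary 1.** *Let $d\ge9$, $0<\lambda\le c$ and $L\ge C\big(N^{2\delta}\log^2N+\lambda N^{4/(2k-1)}\log N\big)$. Every network whose loss is within $\lambda/L$ of the infimum has test error at least $cN^{-\delta}$.*

*Proof.* We have $E+\frac\lambda L\|\mathbf W\|^2\le\frac\lambda L(R_L+1)$. Thus $P\le CN^{\gamma+\delta}$ and $E\le2\lambda$. The labels have empirical variance at least $c$, so for small $\lambda$ the outputs do too, which forces $P\ge c$. By (1), $\|\mathbf W\|^2\ge L-C$. Hence $E\le C\lambda\log N/L$, and Theorem 3 applies. ∎

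### 5.2 Penalized Biases

With penalized biases the problem depends on the scale of the labels. We obtain the same failure for small targets, and leave the case of a fixed scale open.

**Corollary 2.** *Let $d\ge9$, $L\ge CN^{2\delta}\log^2N$ and $s=N^{-\gamma-\delta}$. Every interpolator of the labels $sy_i$ that minimizes $\|\mathbf W\|_b^2$ within 1 has relative error $\mathbb E_x|f_{\mathbf W}(x)/s-f^*(x)|^2\ge cN^{-\delta}$.*

*Proof.* Appendix B gives an interpolator with $\|\mathbf W\|_b^2\le L+C$, so $P\le C$ by (1). Divide the last layer by $s$ and apply Theorem 3. ∎

## 6 Conclusion

The cost of underestimating the rank is bounded below by a minimal fuel routing problem, and for rank 2 targets in dimension at least 9 this bound is attained. At that cost the network cannot both fit the sample and be accurate elsewhere. Some rank 1 functions approximate the target well, but norm minimization at large depth does not select them.

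## A Paths through Random Points

Put $w=N^{-2/(2k-1)}$, so that $N^\gamma=N^2w=w^{-2(k-1)}$.

### A.1 Normal Form for the Lower Bounds

The target is affine of rank $k$ on some closed ball in $\Omega$. With probability tending to 1, a constant fraction of the sample falls in this ball, and given their indices these points are i.i.d. We keep only them.

A similarity of the input turns the ball into the unit ball $Q$. An affine map of the output then turns $f^*$ into the projection $\Pi$ onto the first $k$ coordinates. Both maps are absorbed in the first and last layers. They increase $P$, fuels, lengths and errors by at most a constant factor.

For the lower bounds we may therefore assume that the $x_i$ have a law $\mu$ with density bounded above and below on $Q$, and that $y_i=\Pi x_i\in\mathbb R^k$. The hypotheses of Theorem 3 weaken to training error at most $Kw^2$ and $1\le A\le KN^{1/5}$, for a constant $K$.

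### A.2 Lower Bound

**Lemma 1.** *In normal form, for every $K_1$ there is $c_0\in(0,1]$ such that the following holds with probability tending to 1. Every path on $[0,1]$ with fuel at most $c_0N^\gamma$ comes within $K_1w$ of fewer than $N/20$ labels.*

*Proof.* Put $F=c_0N^\gamma$ and clip each coordinate of the path to $[-1,1]$. This does not increase distances to the labels. By Proposition 1, each clipped coordinate $u$ has fuel at most $F$.

Let $s_j$ be the breakpoints of $u$. Summation by parts gives
$$\int_0^1u'^2=\sum_ju(s_j)(v_j-v_{j+1})\le F.$$
The clipped path thus has length at most $\sqrt{kF}$. Its $(K_1+1)w$-neighborhood has probability at most
$$C(\sqrt F+w)w^{k-1}=C(\sqrt{c_0}+w^k).$$
This is below $1/40$ for small $c_0$ and large $N$.

Next, $u(t)=u(0)+\sum_j(v_{j+1}-v_j)(t-s_j)_+$ is a difference of two convex functions whose values and slopes are bounded by $F+1$. Such convex functions have a uniform $w$-net of log-cardinality at most $C\sqrt{(F+1)/w}$ (Bronshtein, 1976). So the clipped paths have a $w$-net, made of clipped paths, of log-cardinality at most $C\sqrt{c_0}\,N$.

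By Hoeffding's inequality, the neighborhood of a given net element contains $N/20$ labels or more with probability at most $e^{-N/800}$. A union bound concludes for small $c_0$. ∎

This gives the lower bound on the fuel in Proposition 2. For the bound on the length, take $F=CN^\gamma$ and a net of radius $C'w$, with $C'$ large enough that its log-cardinality is at most $N/1000$. The same argument excludes paths of length at most $cw^{-(k-1)}=cN^{1-1/(2k-1)}$.

### A.3 Upper Bound

We return to the original setting. Choose a linear functional of $f^*$ that is non-constant on every linear region where $f^*$ is non-constant. After scaling and shifting, it gives an FPLF $g_0:\Omega\to(0,1)$.

**Lemma 2.** *Let $0<\eta\le\omega\le1$ with $1/\eta$ an integer, and put $M=\eta^{-1}\omega^{2-k}$. With probability at least $1-\epsilon/4$, there are a path $h$ on $[0,1]$ with $O(N)$ pieces and times $t_i$ such that*
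$$h(t_i)=y_i,\qquad|t_i-g_0(x_i)|\le\eta,\qquad V(h)\le C(M^2+N^2\omega).$$

*Proof.* On each linear region where $f^*$ is non-constant, choose affine coordinates $\xi_1,\dots,\xi_d$ with values in $(0,1)$, such that $\xi_1=g_0$ and $f^*$ depends only on $\xi_1,\dots,\xi_k$.

Cut the region into *tubes*. In a tube, $\xi_1$ lies in a slot $[j\eta,(j+1)\eta)$, each of $\xi_3,\dots,\xi_k$ lies in an interval of length $\omega$, and the other coordinates are free. A region where $f^*$ is constant counts as one tube, with one label to visit. Each slot has at most $C\omega^{2-k}$ tubes. We can therefore give each tube a time interval of length $c/M$ inside its slot.

Sort the points of a tube by $\xi_2$. Visit the odd-ranked points in one pass and the even-ranked points in a second. In each pass, join consecutive points by straight legs along which $\xi_2$ increases at a constant speed of order $M$. Map these legs to the label space by the affine map of the region. Precede each non-empty pass by a straight transfer to its first label, of duration of order $1/M$, and wait during unused time.

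Let $G_i$ be the $\xi_2$-distance from $x_i$ to the second next point of its tube, or $\infty$ if there is none. On the leg that leaves $x_i$, the velocity differs from a vector of size $O(M)$, fixed for the pass, by at most $CM\omega/G_i$. Summing over the tubes,
$$V(h)\le CM^2+CM\omega\sum_iG_i^{-1}.$$
The event $G_i\le s$ requires two other points to fall in a set of probability at most $Cs/M$. Hence $\Pr(G_i\le s)\le(CNs/M)^2$, and $\mathbb E\,G_i^{-1}\le CN/M$. Markov's inequality concludes. ∎

Taking $\omega=w$ and $\eta=1/\lceil1/w\rceil$ gives the upper bound in Proposition 2.

## B A Cheap Rank 1 Interpolator

Apply Lemma 2 with $\eta=1/\lceil N^{2/3}\rceil$ and $\omega=N^{-2/(3(2k-3))}$. Then $M^2$ and $N^2\omega$ are both of order $N^{\gamma+\delta}$, so $V(h)\le CN^{\gamma+\delta}$. It remains to compute the times $t_i$ at bounded cost.

**A smooth correction.** Let $\bar x\in\mathbb R^9$ denote the first nine coordinates of $x$, and put $r_i=\min\{1,\frac12\min_{j\ne i}|\bar x_i-\bar x_j|\}$. For $r<1$ we have $\Pr(r_i\le r)\le CNr^9$, so $\mathbb E\,r_i^{-3}\le CN^{1/3}$. By Markov's inequality, $\sum_ir_i^{-3}\le CN^{4/3}$.

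Take a smooth function $\varphi$ supported in the open unit ball with $\varphi(0)=1$, and set
$$u(\bar x)=\sum_i\big(t_i-g_0(x_i)\big)\,\varphi\big((\bar x-\bar x_i)/r_i\big).$$
The supports are disjoint. Hence $g_0(x_i)+u(\bar x_i)=t_i$ and
$$\|u\|_{H^6(\mathbb R^9)}^2\le C\eta^2\sum_ir_i^{-3}\le C.$$

**A shallow network for the correction.** Fourier inversion in polar coordinates gives $u(\bar x)=\int_{S^8}\chi_\theta(\theta\cdot\bar x)\,d\theta$, with real profiles
$$\chi_\theta(t)=\frac1{2(2\pi)^9}\int_{\mathbb R}\hat u(\rho\theta)\rho^8e^{i\rho t}\,d\rho.$$
By Plancherel's theorem,
$$\int_{S^8}\|\chi_\theta\|_{H^2}^2\,d\theta\le C\int|\hat u(\xi)|^2|\xi|^8(1+|\xi|^2)^2\,d\xi\le C.$$
Let $\Omega$ lie in the ball of radius $R$. For $|t|\le R$,
$$\chi_\theta(t)=\chi_\theta(-R)+\chi_\theta'(-R)(t+R)_++\int_{-R}^R\chi_\theta''(b)(t-b)_+\,db,$$
and the coefficients have total mass at most $C\|\chi_\theta\|_{H^2}$. By Carathéodory's theorem, $u$ agrees on the sample with a function
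$$\beta_0+\sum_{j\le N+1}\beta_j(\theta_j\cdot\bar x-b_j)_+,\qquad|\theta_j|=1,\quad|b_j|\le R,\quad\sum_{j\ge0}|\beta_j|\le C.$$
Splitting each $\beta_j$ evenly between the two layers gives a network with $\|\cdot\|_b^2\le C$. Here and below we use $s_+=(\sigma(s)+a\sigma(-s))/(1-a^2)$, which costs a constant factor.

**Assembly.** Place this network in parallel with a fixed network for $g_0$ (Arora et al., 2018). Its output is bounded on $\Omega$, so one shifted neuron per layer carries it until the depths match. The sum is a scalar encoder of bounded depth, with $\|\cdot\|_b^2\le C$, that maps $x_i$ to $t_i\ge0$.

Follow it with layers of width 1, weight 1 and bias 0. End with the two-layer decoder
$$h(t)=h(0)+\sum_j(v_{j+1}-v_j)(t-s_j)_+,$$
where $s_j\in[0,1]$ are the breakpoints, again splitting each coefficient evenly. Each decoder layer has squared norm at most $C(1+V(h))$, biases included.

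The network interpolates, has BN-rank 1 and width $O(N)$, and satisfies $P\le CN^{\gamma+\delta}$. Rescaling the layers gives the first upper bound of Theorem 1.

For the second, replace all biases after the first layer by weights from an additional neuron of constant value 1. The result is a bias-free network on the input $(x,1)$, whose product of norms is at most $C2^{L/2}N^{\gamma+\delta}$. Rescaling its layers gives $\|\mathbf W\|_b^2\le CLN^{2(\gamma+\delta)/L}$.

Finally, for the labels $sy_i$ of Corollary 2, the path $sh$ has bounded fuel. The original assembly then has $\|\mathbf W\|_b^2\le L+C$.

## C Lower Bounds for Deep Networks

### C.1 Taut Pairs

Fix $0<\tau\le1/200$. Consider $B$ consecutive steps $z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)+b_{\ell+1}$ with $\|W_{\ell+1}\|_F=1$, renumbered so that $0\le\ell<B$. Each step is 1-Lipschitz. For a point $z$ at level 0, write $z_\ell$ for its image at level $\ell$.

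A pair of distinct points is *taut* if each step multiplies their distance by at least $1-\tau^2$. Let $\Delta=z'_\ell-z_\ell$ be the difference of a taut pair and $e_\ell=\Delta/|\Delta|$ its direction. Put $\Delta'=\sigma(z'_\ell)-\sigma(z_\ell)$.

The slopes of $\sigma$ lie in $[0,1]$, so $|\Delta'|^2+|\Delta-\Delta'|^2\le|\Delta|^2$. Since $|\Delta'|\ge(1-\tau^2)|\Delta|$, this gives
$$|\Delta-\Delta'|\le\sqrt2\,\tau|\Delta|.\tag{2}$$
Moreover,
$$\Big\|W_{\ell+1}-\frac{e_{\ell+1}\Delta'^T}{|\Delta|}\Big\|_F^2\le2-\frac{2|W_{\ell+1}\Delta'|}{|\Delta|}\le2\tau^2.$$
Together with (2), this yields
$$\|W_{\ell+1}-e_{\ell+1}e_\ell^T\|_F\le3\tau.\tag{3}$$

If a second taut pair has directions $\bar e_\ell$, then (3) for both pairs gives $\langle e_\ell,\bar e_\ell\rangle\langle e_{\ell+1},\bar e_{\ell+1}\rangle\ge1-18\tau^2$. Therefore, with one sign for all $\ell$,
$$|\bar e_\ell\mp e_\ell|\le6\tau.\tag{4}$$

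Fix a reference taut pair, with directions $e_\ell$, and define the boxes
$$\mathcal B_\ell(u,r)=\{u_\ell+te_\ell+\xi:\ |t|\le r,\ \xi\perp e_\ell,\ |\xi|\le r/4\}.$$
A continuous path *crosses* a box if it has a subpath inside the box that joins the faces $t=\pm r$.

**Lemma 3.** *Let $(p,u)$ and $(u,q)$ be taut, with $\langle e_0,u-p\rangle\ge r$ and $\langle e_0,q-u\rangle\ge r$ for some $r>0$. Every path that crosses $\mathcal B_0(u,r)$ contains a point $z$ with $|z_B-u_B|\le2^{-B}r$.*

*Proof.* Put $r_\ell=2^{-\ell}r$. We show by induction that the image of the path crosses $\mathcal B_\ell(u,r_\ell)$. The point with $t=0$ at level $B$ then proves the claim.

The distances $\rho_-=|u_\ell-p_\ell|$ and $\rho_+=|q_\ell-u_\ell|$ are at least $r_\ell$. The map $\nu(z)=z-\sigma(z)$ is 1-Lipschitz and coordinatewise concave. For $t\ne0$, put
$$\mathcal D(t)=\frac{\nu(u_\ell+te_\ell)-\nu(u_\ell)}t.$$
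By (2) and (4), both $|\mathcal D(\rho_+)|$ and $|\mathcal D(-\rho_-)|$ are at most $(\sqrt2+6)\tau$. By concavity, each coordinate of $\mathcal D$ is monotone in $t$. Hence $|\mathcal D(t)|\le\sqrt2(\sqrt2+6)\tau\le11\tau$ for $0<|t|\le r_\ell$.

For a point $z_\ell=u_\ell+te_\ell+\xi$ of the box we thus have
$$\sigma(z_\ell)-\sigma(u_\ell)=te_\ell+\zeta,\qquad|\zeta|\le|\xi|+11\tau|t|\le r_\ell/3.$$
By (3), the vector $z_{\ell+1}-u_{\ell+1}$ differs from $(t+\langle e_\ell,\zeta\rangle)e_{\ell+1}$ by at most $4\tau r_\ell\le r_\ell/8$.

Its component orthogonal to $e_{\ell+1}$ is therefore at most $r_{\ell+1}/4$. Its component along $e_{\ell+1}$ is within $r_\ell/2$ of $t$. So the image of the crossing subpath crosses the next box. ∎

### C.2 Choosing the Layers

We work in normal form, with training error at most $Kw^2$. We may assume $P\le N^3$. Rescale so that every $\|W_\ell\|_F=1$ and $f_{\mathbf W}=Pz_L$.

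Put $K'=\sqrt{4000K}$. We say that a path *visits* a label if it comes within $(K'+1)w$ of it. Let $c_0$ be the constant of Lemma 1 for $K_1=K'+1$.

Slabs form a VC class and the labels have a bounded density. So there is a constant $\kappa\in(0,1)$ such that, with probability tending to 1,
$$\text{every hyperplane of }\mathbb R^k\text{ is within }3\kappa\text{ of at most }N/2000\text{ labels.}\tag{5}$$

Call an ordered pair $(i,j)$ *admissible* if both training errors are at most $K'w$ and $|y_i-y_j|>3\kappa$. By Markov's inequality and (5), at most $N^2/800$ pairs are not admissible.

The distance of an admissible pair is at most 2 at level 1 and at least $2\kappa/N^3$ at level $L$. It never increases. It can therefore shrink by a factor below $1-\tau^2$ in at most $n_0=\lceil\tau^{-2}\log(N^3/\kappa)\rceil$ steps.

Put $B=\lceil5\log_2N\rceil$. If $L\ge C\tau^{-2}\log^2N$, we can take $800n_0$ disjoint consecutive runs of $B+1$ steps, starting at level 1. On one of these runs, all but $N^2/800$ of the admissible pairs are taut. Call a pair *good* if it is admissible and taut on this run. At most $N^2/400$ pairs are not good.

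Let this run start at level $\ell_0-1$, so that $\ell_0\le C\tau^{-2}\log^2N$. We apply Lemma 3 from level $\ell_0$, with any good pair as reference. Let $e$ be its direction at that level, and write
$$Z=z_{\ell_0},\qquad g=\langle e,Z\rangle,\qquad Z_i=Z(x_i),\qquad g_i=g(x_i).$$
By (3) for the first step of the run,
$$\text{the component of }Z(x)-Z(x')\text{ orthogonal to }e\text{ is at most }6\tau\text{ for all }x,x'\in Q.\tag{6}$$

Sort the indices by $g_i$. At most $N/20$ indices have more than $N/20$ partners with which they are not good. Avoiding these, choose $p$ with rank in $[N/10,N/5]$ and $q$ with rank in $[4N/5,9N/10]$.

Let $I$ be the set of indices with rank in $(N/5,4N/5)$ that are good with both $p$ and $q$. Then $|I|\ge0.45N$. For $i\in I$, put $r_i=\min\{g_i-g_p,\,g_q-g_i\}$. By (4) and the bound on distances, $0<r_i\le2$.

Let $\Phi$ be the map from level $\ell_0$ to the output, so that $f_{\mathbf W}=\Phi\circ Z$. Since $2P2^{-B}\le w$, Lemma 3 gives:

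> **(∗)** If $i\in I$ and a path crosses the box of radius $r\le r_i$ around $Z_i$, then its image under $\Phi$ visits $y_i$.

### C.3 Proof of the Lower Bound in Theorem 2

Let $S$ be the segment $[Z_p,Z_q]$ and let $i\in I$. By (4), the vectors $Z_i-Z_p$ and $Z_q-Z_i$ lie in the convex cone $\{te+\xi:\xi\perp e,\ |\xi|\le7\tau t\}$. So does their sum, which is the direction of $S$.

Suppose that $r_i=g_i-g_p$, the other case being symmetric. On the part of $S$ with $e$-coordinate in $[g_p,g_p+2r_i]$, the offset from $Z_i$ orthogonal to $e$ is at most $21\tau r_i\le r_i/4$. This part therefore crosses the box of radius $r_i$ around $Z_i$.

By (∗), $\Phi(S)$ visits at least $0.45N$ labels. By Proposition 1, its fuel is at most $2P|S|\le4P$. Lemma 1 gives $4P>c_0N^\gamma$. Taking $\tau=1/200$ and using (1) proves the bound. ∎

### C.4 Proof of Theorem 3

Put $\Lambda=c_0/(16A)$ and $\tau=\Lambda/24$, and apply Appendix C.2. This requires $L\ge CA^2\log^2N$.

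**Step 1: few points of $I$ are close to the ends.** Suppose $r_i<2\Lambda$. By Appendix C.3, $y_i$ is visited by the image of one of the two end pieces of $S$ of length at most $5\Lambda$. Run in unit time, each of these images has fuel at most $10P\Lambda\le c_0N^\gamma$. By Lemma 1, each visits fewer than $N/20$ labels. Hence
$$I'=\{i\in I:r_i\ge2\Lambda\}\quad\text{satisfies}\quad|I'|\ge0.35N.$$

**Step 2: fresh points reach both ends.** Consider the ramp
$$\phi=(g_p+\Lambda-g)_+-(g_p-g)_+=\frac{\sigma(g_p+\Lambda-g)-\sigma(g_p-g)-a\Lambda}{1-a}.$$
Its empirical mean is at least $\Lambda/10$. Each of the two $\sigma$ terms is a scalar network with layers of norm at most 1 and depth $\ell_0+1\le\sqrt N$.

By Lemma 4 below, $\mathbb E_\mu\phi$ differs from the empirical mean by $o(N^{-1/5})=o(\Lambda)$. Since $0\le\phi\le\Lambda\,\mathbf 1\{g\le g_p+\Lambda\}$, we obtain
$$\mu(g\le g_p+\Lambda)\ge\tfrac1{20},\qquad\text{and symmetrically}\qquad\mu(g\ge g_q-\Lambda)\ge\tfrac1{20}.$$

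**Step 3: a fresh segment visits many labels.** Draw $x,x'$ independently from $\mu$, and put $x(t)=(1-t)x+tx'$. With probability at least $1/400$ we have $g(x)\le g_p+\Lambda$ and $g(x')\ge g_q-\Lambda$. Assume this event.

By (6) and $6\tau=\Lambda/4$, the path $Z(x(t))$ crosses the box of radius $\Lambda$ around $Z_i$ for every $i\in I'$. By (∗), the path $h(t)=f_{\mathbf W}(x(t))$ visits all the corresponding labels. Its fuel is at most $4P$.

**Step 4: these visits take time.** Define
$$U=\{x\in Q:|f_{\mathbf W}(x)-\Pi x|>\kappa\},$$
and let $T$ be the measure of $\{t\in[0,1]:x(t)\in U\}$. Since $k\ge2$, some hyperplane $H\subset\mathbb R^k$ contains $\Pi x$ and $\Pi x'$. Define $\psi:\mathbb R^k\to\mathbb R^k$ by clipping each coordinate of $y$ to $[-\beta(y),\beta(y)]$, where
$$\beta(y)=\tfrac2\kappa\big(\operatorname{dist}(y,H)-\kappa\big)_+.$$
The map $\psi$ vanishes within $\kappa$ of $H$. It is the identity at points with $|y|\le2$ and $\operatorname{dist}(y,H)\ge2\kappa$.

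It is built from a bounded number of positive parts and affine maps with bounded linear parts. Proposition 1 therefore gives $V(\psi\circ h)\le CP$. By (5), $\psi\circ h$ still visits more than $N/20$ labels.

The path $\psi\circ h$ equals zero whenever $x(t)\notin U$. Delete its pieces of zero velocity and run the rest in unit time. The resulting path has the same image and fuel at most $CPT$. Lemma 1 gives $CPT>c_0N^\gamma$, that is, $T\ge c/A$.

**Step 5: from time to probability.** We have shown that $\mathbb E\,T\ge c/A$. For each $t$, the density of $x(t)$ is at most $2^d$ times the supremum of the density of $\mu$. Since the latter is bounded below on $Q$,
$$c/A\le\mathbb E\,T\le C\operatorname{vol}(U)\le C\mu(U).\qquad∎$$

## D Technical Results

The following lemma adapts the peeling argument of Golowich et al. (2018) to unpenalized biases.

**Lemma 4.** *Let $\mathcal G_D$ be the set of scalar networks on $Q$ of depth $D\le N$, with all $\|W_\ell\|_F\le1$ and arbitrary biases and widths. Then*
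$$\mathbb E\sup_{g\in\mathcal G_D}\Big|\frac1N\sum_ig(x_i)-\mathbb E_\mu g\Big|\le C\sqrt{\frac{D\log N}N}.$$

A shallower network belongs to $\mathcal G_D$, since its output can be carried by shifted identity neurons. Taking $D=\lceil\sqrt N\rceil$ and applying Markov's inequality gives the uniform bound $o(N^{-1/5})$ used in Step 2, with probability tending to 1.

*Proof.* We may restrict to networks with $g(0)=0$, which satisfy $|g|\le1$ on $Q$. For independent random signs $\varsigma_i$, put $Y_D=\sup_g\sum_i\varsigma_ig(x_i)$. By symmetrization, it suffices to bound $\mathbb E\,Y_D/N$.

Let $\phi_b(s)=\sigma(s+b)-\sigma(b)$. By homogeneity and Cauchy–Schwarz, a centered network of depth $D+1$ has the form $\sum_j\alpha_j\phi_{b_j}(g_j)$, where $\sum_j|\alpha_j|\le1$ and the $g_j$ are centered networks of depth $D$.

As $|g_j|\le1$, we may take $|b_j|\le1$. Rounding $b_j$ to a multiple of $1/N$ changes $\phi_{b_j}$ by at most $1/N$. Hence
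$$Y_{D+1}\le1+\max_{b,\pm}\ \sup_g\ \pm\sum_i\varsigma_i\phi_b(g(x_i)),$$
where the maximum has at most $6N$ terms.

We use the contraction inequality (Ledoux and Talagrand, 1991, eq. (4.20)). For $G$ convex and increasing, $\phi$ 1-Lipschitz with $\phi(0)=0$, and $t$ ranging over a bounded subset of $\mathbb R^N$, it states that
$$\mathbb E\,G\Big(\sup_t\sum_i\varsigma_i\phi(t_i)\Big)\le\mathbb E\,G\Big(\sup_t\sum_i\varsigma_it_i\Big).$$
For $s>0$ it gives $\mathbb E\,e^{sY_{D+1}}\le6Ne^s\,\mathbb E\,e^{sY_D}$.

At depth one, $Y_1=|\sum_i\varsigma_ix_i|$. Bounding it by $\sqrt d$ times its largest coordinate gives $\mathbb E\,e^{sY_1}\le2d\,e^{s^2dN/2}$. By Jensen's inequality,
$$\mathbb E\,Y_D\le D+\frac{D\log(6N)+\log(2d)}s+\frac{sdN}2.$$
The choice $s=\sqrt{D\log N/N}$ concludes. ∎
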